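\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{propo}[thm]{Proposition}

\def\np{{\sf NP}}
\def\npc{{\sf NP}-complete}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\NAE}{\textnormal{\textsc{NAE}}}

\title{Not-All-Equal 3-SAT on four partitions\\ stays hard without triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textsc{Positive Not-All-Equal $3$-Sat} on instances in which
\begin{enumerate}[(i)]
\item the clauses are given as $k$ pairwise disjoint partitions of the variables, and
\item the hypergraph of clauses has girth at least $g$.
\end{enumerate}
Darmann, D\"ocker and Dorn treated linear instances, that is, $g=3$. They proved \npc ness for $k\ge4$ and showed that there are only yes-instances for $k\le3$.

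We strengthen both statements. For every fixed $k\ge4$ the problem is \npc\ on instances that are linear and triangle-free, that is, for $g=4$. For $k\le3$ there are only yes-instances even without linearity, as those authors conjectured.

More generally, for every fixed $g$ there is a threshold $\kappa(g)\le7$ such that the problem has only yes-instances for $k<\kappa(g)$ and is \npc\ for every fixed $k\ge\kappa(g)$. Thus seven partitions give hardness at every girth. Four do not: every 3-uniform hypergraph of maximum degree at most four and sufficiently large girth is bicolorable.
\end{abstract}

\section{Introduction}

\textsc{Not-All-Equal $3$-Sat} asks for a truth assignment under which each of a given set of 3-clauses has a true and a false literal. By Schaefer's dichotomy theorem~\cite{Sch}, it is \npc\ even for \emph{positive} formulas, which have no negations. It is a common starting point for reductions, and for this purpose one wants hard instances whose clauses interact as little as possible.

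Porschen et al.~\cite{PSSW} proved hardness for positive formulas that are \emph{linear}, meaning that no two clauses have two variables in common. Darmann and D\"ocker~\cite{DD} added the requirement that all variables appear exactly four times. Darmann, D\"ocker and Dorn~\cite{DDD} then considered linear formulas made up of $k$ partitions of the variable set. Their main theorem says that this variant is \npc\ for each $k\ge4$ and has only yes-instances for $k\le3$. They conjectured that linearity is not needed for the latter conclusion when $k=3$.

Linearity forbids cycles of length two, but it permits \emph{triangles} such as
\[
\{a,b,c\},\qquad \{b,d,e\},\qquad \{a,d,f\}.
\]
The constructions in~\cite{DDD} contain many triangles. The basic no-instance there is the affine plane of order three, in which any three variables form a clause or span a triangle, and the linear equality gadget has triangles too. We ask what happens to the dichotomy if triangles, or all cycles of length less than $g$, are forbidden.

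\paragraph{Our contribution.}
Consider positive formulas that consist of $k$ pairwise disjoint partitions of the variables into 3-clauses and have girth at least $g$, where $k$ and $g$ are fixed. We prove the following.
\begin{enumerate}[(1)]
\item For $g=4$ and every $k\ge4$, the problem is \npc\ (Theorem~\ref{thm:main}).
\item For every $g$ and every $k\ge7$, the problem is \npc\ (Theorem~\ref{thm:seven}).
\item For $k\le3$, all instances are yes-instances, linear or not (Theorem~\ref{thm:three}).
\item For $k=4$ and sufficiently large $g$, all instances are yes-instances. Here the partitions are not needed; it suffices that no variable appears more than four times (Theorem~\ref{thm:large}).
\item For every $g$, the problem jumps from trivial to \npc\ at a single value of $k$ (Theorem~\ref{thm:summary}).
\end{enumerate}
Statements (1) and (3) strengthen the two halves of the main theorem of~\cite{DDD} and keep its threshold $k=4$. Statement (4) shows that the girth in (1) cannot be made arbitrarily large. We do not determine the exact threshold for $g\ge5$.

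A positive formula is a 3-uniform hypergraph, and it is a yes-instance exactly if the hypergraph is bicolorable. The closest earlier work on girth uses this language. Hardness of \textsc{Bicolorability} at girth four, without a prescribed degree or decomposition, is known; see Chaubal~\cite[Lemma 3.2]{Cha}. Kostochka and R\"odl~\cite{KR} obtain non-bicolorable 3-uniform hypergraphs of any girth and maximum degree at most nine. The bound of Chang, Kolhe and Sohn~\cite{CKS} for random regular hypergraphs gives degree seven, but no decomposition into matchings.

Our starting point for (1) is a graph on 45 vertices that Hassan, Radziszowski and Van Overberghe~\cite[Section 4.4]{HRV} found in a computer search for Folkman graphs. Each of its edges lies in exactly one triangle, and they verified by computer that each bicoloring of its vertices has a monochromatic triangle. We give a short proof of this by hand, and we show that its triangles split into four partitions.

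Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main} proves (1)--(5). Section~\ref{sec:add} gives consequences for formulas with negations and for graphs, and Section~\ref{sec:concl} lists the cases left open.

\section{Preliminaries}\label{sec:prelim}

Except in Section~\ref{sub:neg}, a \emph{clause} is a set of three variables and a \emph{formula} is a set of clauses. We write truth values as $+1$ and $-1$. An assignment \emph{nae-satisfies} a formula if it is constant on no clause. Negating all values preserves this property. Two variables are \emph{neighbors} if they share a clause, and distances between variables refer to this relation.

A \emph{cycle of length} $\ell\ge2$ consists of distinct variables $v_1,\dots,v_\ell$ and distinct clauses $c_1,\dots,c_\ell$ with $v_i,v_{i+1}\in c_i$, where indices are taken modulo $\ell$. Equivalently, it is a cycle of length $2\ell$ in the variable--clause incidence graph. A \emph{triangle} is a cycle of length three. The \emph{girth} is the least length of a cycle, or $\infty$ if there is none. So girth at least two is no restriction, and girth at least three is linearity.

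A formula is \emph{$k$-disjoint} if it is given as a disjoint union of \emph{layers} $C_1,\dots,C_k$, each consisting of pairwise disjoint clauses. A layer may miss variables and may be empty. In particular, a $k$-disjoint formula is also $(k+1)$-disjoint.

\subsection{Problem statements}

For integers $k\ge1$ and $g\ge2$ we extend the naming scheme of~\cite{DDD} as follows.

\medskip
\noindent\fbox{\parbox{.97\textwidth}{
\textsc{Positive Girth-$g$ $k$-Disjoint NAE-$3$-Sat-E$k$}, or $\NAE(k,g)$ for short\\
\textbf{Instance.} A finite set $V$ of variables and a $k$-disjoint formula $\C$ over $V$ of girth at least $g$, each of whose layers is a partition of $V$.\\
\textbf{Question.} Is $\C$ nae-satisfiable?}}

\medskip
All these problems lie in \np. Our reductions start from the following result.

\begin{thm}[{\cite[Theorem 3.4]{DDD}}]\label{thm:base}
$\NAE(4,2)$ is \npc.
\end{thm}

\subsection{Standard tools}

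We use three standard facts.
\begin{enumerate}[(T1)]
\item A free product of finitely many finite groups is residually finite~\cite{Gru}. That is, any finite set of nontrivial elements stays nontrivial in some finite quotient.
\item Consider finitely many events, each determined by a specified subset of a family of independent random variables. Suppose that for each event $A$, the probabilities of the events sharing a random variable with $A$, including $A$, sum to at most $1/4$. Then with positive probability no event occurs. This is the general local lemma~\cite{EL,AS} with weights $2\Pr(A)$.
\item Consider a Galton--Watson tree with finitely many types and boundedly many children per vertex. If the expected generation sizes decay exponentially for each starting type, then the total size has an exponential tail. To see this, weight each type by its expected total size. When the vertices are processed one at a time, the total weight of the waiting vertices has bounded increments and drift $-1$, so Azuma's inequality applies.
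\end{enumerate}

\section{Computational complexity of \textsc{Positive Girth-$g$ $k$-Disjoint NAE-$3$-Sat-E$k$}}\label{sec:main}

Sections~\ref{sub:hard} and~\ref{sub:seven} contain the hardness results, and Sections~\ref{sub:three} and~\ref{sub:large} the satisfiability results. They are combined in Section~\ref{sub:summary}.

First we need a triangle-free no-instance. The graph of~\cite{HRV} is built from the lines and fibers of a triple cover of the generalized quadrangle of order two. We write such a cover in coordinates and prove everything that we use about it.

\begin{propo}\label{propo:example}
$\NAE(4,4)$ has a no-instance with $45$ variables.
\end{propo}

\begin{proof}
\underline{Construction.} All indices lie in $\Z_3$. Take 15 \emph{points} $a_i,b_j,p_{ij}$ and 15 \emph{lines}
\[
L_{ij}=\{a_i,b_j,p_{ij}\},\qquad L^+_m=\{p_{i,m+i}\mid i\in\Z_3\},\qquad L^-_m=\{p_{i,m-i}\mid i\in\Z_3\}.
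\]
Identify $a_i$ with $\{0,1,2\}\setminus\{i\}$, $b_j$ with $\{0',1',2'\}\setminus\{j'\}$, and $p_{ij}$ with $\{i,j'\}$. The points become the pairs in a 6-element set, and the lines become its partitions into pairs. Hence each point is on three lines, any three pairwise collinear points form a line, and two non-collinear points have exactly three common neighbors. The collinearity graph is the Kneser graph $K(6,2)$. Its adjacency matrix $A_0$ has the eigenvalues $6$, $1$ and $-3$.

The variables are the pairs $(P,s)$, where $P$ is a point and $s\in\Z_3$. The formula consists of the 15 \emph{fibers} $\{P\}\times\Z_3$ and the 45 \emph{line clauses}
\[
\{(a_i,s),\,(b_j,s+ij),\,(p_{ij},s)\},\qquad
\{(p_{ij},\,s+i(j+m))\mid p_{ij}\in L^\pm_m\}.
\]
The three clauses above a line partition the nine variables above it.

\medskip
\underline{Four partitions.} Index the layers by $\Z_3\cup\{\infty\}$. Put the clauses above $L_{ij}$ into layer $j-i$, those above $L_m^+$ into layer $m+1$, and those above $L_m^-$ into layer $\infty$. The lines through $a_i$ use the layers $0,1,2$, as do the lines through $b_j$. The lines through $p_{ij}$ use the layers $j-i$, $j-i+1$ and $\infty$. So exactly one layer is missing at each point, and we put the fiber of the point into that layer. Now each layer is a partition of the variables.

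\medskip
\underline{Girth.} The formula is linear, and no variable has two neighbors in a fiber other than its own. Thus three pairwise neighboring variables either form a fiber or lie above three pairwise collinear points. In the second case the points form a line, and the variables form one of the three disjoint clauses above it. Hence there is no triangle.

\medskip
\underline{Eigenvalues.} Let $A$ be the adjacency matrix of the graph that joins two variables if they share a line clause. Moving along an edge of this graph adds to the second coordinate
\[
0\ \text{ for } a_i\to p_{ij},\qquad ij\ \text{ for } a_i\to b_j \text{ and } p_{ij}\to b_j,\qquad (i'-i)(j+j')\ \text{ for } p_{ij}\to p_{i'j'}.
\]
The reverse move adds the negative. The table lists the six kinds of non-collinear pairs, their common neighbors indexed by $m\in\Z_3$, and the total amount added along the two-step path. Here $\{i,i',i''\}=\{j,j',j''\}=\Z_3$.
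\[
\begin{array}{l|l|l}
\text{pair}&\text{common neighbor}&\text{amount added}\\\hline
a_i\to a_{i'}&b_m&(i-i')m\\
b_j\to b_{j'}&a_m&(j'-j)m\\
a_i\to p_{i'j}&p_{im},\text{ or }b_j\text{ if }m=j&(i'-i)(j+m)\\
b_j\to p_{ij'}&p_{mj},\text{ or }a_i\text{ if }m=i&i(j+j')+(j-j')m\\
p_{ij}\to p_{ij'}&p_{mj''},\text{ or }a_i\text{ if }m=i&(j-j')(m-i)\\
p_{ij}\to p_{i'j}&p_{i''m},\text{ or }b_j\text{ if }m=j&(i'-i)(j+m)
\end{array}
\]
In each row the coefficient of $m$ is nonzero, so the three amounts are distinct. Hence the $3\times3$ block of $A^2$ for two non-collinear points is the all-ones matrix. For two collinear points the block of $A^2$ equals that of $A$, and the diagonal blocks are $6I$.

Let $W$ be the space of real vectors that sum to zero on each fiber. Both $W$ and $W^\perp$ are invariant under $A$, and we have shown that $A^2=A+6I$ on $W$. Therefore the eigenvalues of $M=A+3I$ on $W$ lie in $\{1,6\}$.

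\medskip
\underline{No nae-satisfying assignment.} Suppose that $x\in\{\pm1\}^{45}$ nae-satisfies the formula. Then $x$ sums to $\pm1$ on each clause, so
\[
x^\top Mx=\sum_{\text{line clauses }c}\Bigl(\sum_{v\in c}x_v\Bigr)^2=45.
\]
Let $y_P\in\{\pm1\}$ be the sum of $x$ on the fiber of $P$, and put $y(L)=\sum_{P\in L}y_P$ for each line $L$. Write $x=x_0+x_1$, where $x_0(P,s)=y_P/3$ and $x_1\in W$. Then $\|x_0\|^2=5$ and $\|x_1\|^2=40$. As each $y(L)$ is odd,
\[
45=x_0^\top Mx_0+x_1^\top Mx_1\ \ge\ \frac13\sum_L y(L)^2+40\ \ge\ 45.
\]
Equality holds throughout, so $Mx_1=x_1$ and $|y(L)|=1$ for all $L$. The entry of $Mx-x=Mx_0-x_0$ at $(P,s)$ is thus
\[
\frac13\Bigl(\sum_{L\ni P}y(L)-y_P\Bigr),
\]
which has absolute value at most $4/3$. It is also an even integer, because each entry of $Mx$ is a sum of three odd clause sums. So it is zero. This says that $(A_0+3I)y=y$, which is impossible since $-2$ is not an eigenvalue of $A_0$.
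\end{proof}

\subsection{Hardness for triangle-free instances}\label{sub:hard}

Two lemmas turn a single no-instance into a reduction. The first extracts an inequality gadget from a minimal no-instance. This is a standard device; compare~\cite{KST,EHK} and~\cite[Lemma 3.2]{Cha}. The point here is that the gadget respects the layers.

\begin{lem}\label{lem:gadget}
Suppose that some $k$-disjoint formula of girth at least $g$ is not nae-satisfiable. Then for each $i\in\{1,\dots,k\}$ there is a $k$-disjoint formula $\operatorname{NE}_i(x,y)$ of girth at least $g$ such that
\begin{enumerate}[(i)]
\item $x$ appears only in layer $i$, and $y$ does not appear in layer $i$;
\item an assignment to $x,y$ extends to a nae-satisfying assignment if and only if it gives them different values.
\end{enumerate}
\end{lem}

\begin{proof}
Take an inclusion-minimal subformula $F$ that is not nae-satisfiable, and a clause $c=\{y,u,v\}$ of $F$. After renumbering the layers, $c$ lies in layer $i$. Replace $c$ by $\{x,u,v\}$, where $x$ is new. This gives (i) and creates no cycle. By minimality, $F\setminus\{c\}$ has a nae-satisfying assignment, and each such assignment is constant on $\{y,u,v\}$. It therefore nae-satisfies the new clause exactly if $x$ differs from $y$. Together with the symmetry under negation, this gives (ii).
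\end{proof}

The second lemma completes the layers to partitions. In~\cite[Lemma 3.7]{DDD}, a partition is added by joining three copies of a formula, one of which receives the negated assignment. That creates cycles of length four. We avoid short cycles by indexing the copies with a suitable group.

\begin{lem}\label{lem:complete}
Fix $k$ and $g$. Given a $k$-disjoint formula $\C$ of girth at least $g$, one can construct in polynomial time an instance of $\NAE(k,g)$ that is nae-satisfiable if and only if $\C$ is.
\end{lem}

\begin{proof}
We describe an operation on a formula over $V$, with at most $k$ appearances per variable, and a set $U\subseteq V$. It takes a constant number of disjoint copies of the formula and adds pairwise disjoint clauses that cover exactly the copies of $U$. It does not affect nae-satisfiability and keeps the girth at least $g$. The lemma follows by applying the operation once for each layer, with $U$ the set of variables that the layer misses.

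Choose greedily a map $h\colon U\to\{1,\dots,d\}$ that takes different values on distinct variables at distance at most $g$. Here $d$ depends only on $k$ and $g$. By (T1), applied to the free product of $d$ copies of $\Z_3$, there is a finite group $\Gamma$ with elements $\gamma_1,\dots,\gamma_d$ of order three such that
\begin{equation}\label{eq:words}
\gamma_{j_1}^{\pm1}\cdots\gamma_{j_m}^{\pm1}\ne1\qquad\text{whenever $1\le m\le g$ and consecutive indices differ.}
\end{equation}
Replacing $\Gamma$ by $\Gamma\times\Z_3$ and $\gamma_j$ by $(\gamma_j,1)$, we also get a homomorphism $\chi\colon\Gamma\to\Z_3$ with $\chi(\gamma_j)=1$ for all $j$. The group does not depend on the input.

Place a copy of the formula on $V\times\{\alpha\}$ for each $\alpha\in\Gamma$. For each $u\in U$ and each left coset of $\langle\gamma_{h(u)}\rangle$, add the clause $\{u\}\times\alpha\langle\gamma_{h(u)}\rangle$, where $\alpha$ represents the coset. These clauses partition $U\times\Gamma$.

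If $\beta$ nae-satisfies the original formula, use $\beta$ on the copies with $\chi(\alpha)=0$ and $-\beta$ on the others. This nae-satisfies all old and new clauses. The converse follows by restricting to one copy.

Suppose that there is a cycle of length less than $g$. It must use a new clause. As we traverse it, the group coordinate changes only at new clauses, where it is multiplied on the right by $\gamma_{h(u)}^{\pm1}$. Two successive new clauses meet the same copy, so they belong to distinct variables $u,u'\in U$. These have distance less than $g$, so $h(u)\ne h(u')$. As the cycle closes up, this contradicts~\eqref{eq:words}.
\end{proof}

\begin{thm}\label{thm:jump}
Let $k\ge4$ and $g\ge2$ be fixed. If some $k$-disjoint formula of girth at least $g$ is not nae-satisfiable, then $\NAE(k,g)$ is \npc.
\end{thm}

\begin{proof}
We reduce from $\NAE(4,2)$, using Theorem~\ref{thm:base}. Given an instance $\C$, do the following for each variable $x$ and each $i\in\{1,2,3,4\}$. Add the chain
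\[
\operatorname{NE}_i(x,x_{i,1})\cup\operatorname{NE}_i(x_{i,1},x_{i,2})\cup\dots\cup\operatorname{NE}_i(x_{i,2g-1},x_{i,2g}),
\]
where the $x_{i,j}$ are new and each gadget has its own inner variables. Then replace $x$ by $x_{i,2g}$ in its original clause of layer $i$.

The resulting formula $\C'$ has linear size, and it is $k$-disjoint by Lemma~\ref{lem:gadget}(i). By Lemma~\ref{lem:gadget}(ii), each chain expresses exactly that $x_{i,2g}$ and $x$ have the same value. So $\C'$ is nae-satisfiable if and only if $\C$ is.

The modified original clauses are pairwise disjoint, so each cycle of $\C'$ uses a clause of some gadget. If the cycle stays in that gadget, its length is at least $g$. Otherwise it leaves the gadget through both terminals. It then passes through all $2g$ gadgets of the chain. Hence $\C'$ has girth at least $g$, and Lemma~\ref{lem:complete} finishes the reduction.
\end{proof}

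The formula of Proposition~\ref{propo:example} is $k$-disjoint for each $k\ge4$. This proves our main result.

\begin{thm}\label{thm:main}
For each fixed $k\ge4$, the problem $\NAE(k,4)$ is \npc. That is, \textsc{Positive Linear $k$-Disjoint NAE-$3$-Sat-E$k$} is \npc\ on triangle-free instances.
\end{thm}

\subsection{Hardness at every girth for seven partitions}\label{sub:seven}

For larger girth we use random no-instances. Counting all solutions would require eight partitions. We save one by counting only locally optimal solutions, an idea due to Dubois and Boufkhad~\cite{DB} and Kirousis et al.~\cite{KKKS}.

\begin{lem}\label{lem:random}
For each $g\ge3$, the problem $\NAE(7,g)$ has a no-instance.
\end{lem}

\begin{proof}
Let $n$ be a large multiple of three. Choose seven partitions of $n$ variables into triples, independently and uniformly. A triple occurring in two partitions counts as two clauses, and so gives a cycle of length two. We show that girth at least $g$ is more likely than nae-satisfiability.

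\medskip
\underline{Nae-satisfiability.} Under a nae-satisfying assignment $\beta$, each clause has one \emph{critical} variable, whose value differs from the other two. Call a variable \emph{loose} if it is critical in no clause, and let $\ell(\beta)$ count the loose variables. Put $Z=\sum_\beta2^{-\ell(\beta)}$, where the sum is over the nae-satisfying assignments.

If the formula is nae-satisfiable, then $Z\ge1$. Indeed, negating one loose variable preserves nae-satisfaction. So for any assignment $\rho$, a solution nearest to $\rho$ in Hamming distance agrees with $\rho$ on all its loose variables. For uniformly random $\rho$, a given solution $\beta$ has this property with probability $2^{-\ell(\beta)}$, and the union bound gives $Z\ge1$.

Now fix an assignment $\beta$ with $an$ true variables. We may assume $1/3\le a\le2/3$, as otherwise $\beta$ nae-satisfies no partition. We use that a binomial random variable with at most $n$ trials and integer mean equals its mean with probability at least $1/(n+1)$. Listed in random order, the values of $\beta$ are independent trials with success probability $a$, conditioned on $an$ successes. So $\beta$ nae-satisfies one random partition with probability at most
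\[
(n+1)\bigl(3a(1-a)\bigr)^{n/3}\le(n+1)(3/4)^{n/3}.
\]

Condition on $\beta$ nae-satisfying all seven partitions. Each partition then has $(2/3-a)n$ true and $(a-1/3)n$ false critical variables. By symmetry, these 14 sets are independent and uniform among the sets of true, respectively false, variables of these sizes. At the cost of a factor $(n+1)^{14}$, we may instead make each variable $v$ critical in each partition independently, with the same marginal probability $\pi_v$. The average of the $\pi_v$ is $1/3$. By convexity, the conditional expectation of $2^{-\ell(\beta)}$ is at most
\[
(n+1)^{14}\prod_v\Bigl(1-\tfrac12(1-\pi_v)^7\Bigr)\le(n+1)^{14}\exp\Bigl(-\tfrac n2\bigl(\tfrac23\bigr)^7\Bigr).
\]
We have
\[
\ln2+\tfrac73\ln\tfrac34-\tfrac12\bigl(\tfrac23\bigr)^7=\tfrac13\ln\tfrac{2187}{2048}-\tfrac{64}{2187}\le\tfrac{139}{6144}-\tfrac{64}{2187}<-\tfrac1{200}.
\]
Thus the formula is nae-satisfiable with probability at most $\mathbb EZ\le(n+1)^{21}e^{-n/200}$.

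\medskip
\underline{Girth.} Call a cycle \emph{short} if its length is less than $g$. There are at most $(7n)^m$ choices for the variables and layers of a cycle of length $m<g$. Consecutive layers differ, so the pairs prescribed in one layer are disjoint, and each choice is realized with probability $O(n^{-m})$. Hence there is a constant $t=t(g)$ such that with probability at least $1/2$ there are at most $t$ short cycles.

Suppose that there are between $1$ and $t$ short cycles. In the incidence graph, take an edge $uc$ on one of them, where $c$ is a clause. For large $n$ there is an edge $vd$, with $d$ a clause in the layer of $c$, at distance more than $2g$ from all short cycles. Swap $u$ and $v$ in this layer, so that $uc,vd$ become $ud,vc$. This destroys the chosen cycle.

The swap creates no short cycle. Such a cycle would use a new edge, and it could not contain an old path from $\{u,c\}$ to $\{v,d\}$, since these sets were too far apart. So it would use both new edges and an old path from $v$ to $d$. This path and the edge $vd$ would form an old short cycle, contrary to the choice of $vd$.

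Thus at most $t$ swaps lead to girth at least $g$. Any given outcome can be reached in this way from at most $(7n^2)^t$ outcomes. So the girth is at least $g$ with probability at least $\frac12(7n^2)^{-t}$, which exceeds $(n+1)^{21}e^{-n/200}$ for large $n$.
\end{proof}

Lemma~\ref{lem:random} and Theorem~\ref{thm:jump} give the following.

\begin{thm}\label{thm:seven}
For all fixed $k\ge7$ and $g\ge2$, the problem $\NAE(k,g)$ is \npc.
\end{thm}

\subsection{Instances with at most three partitions are nae-satisfiable}\label{sub:three}

We next prove the conjecture from~\cite[Section 5]{DDD}. The proof combines Seymour's rank argument~\cite{Sey} with the linear dependence between partitions used in~\cite[Proposition 3.10]{DDD}.

\begin{thm}\label{thm:three}
Every $3$-disjoint formula is nae-satisfiable.
\end{thm}

\begin{proof}
Let $F$ be an inclusion-minimal counterexample, and let $V$ be the set of variables appearing in it. Consider the real linear system
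\[
\sum_{v\in c}z_v=0\qquad(c\in F).
\]
Each layer has at most $|V|/3$ clauses, so $|F|\le|V|$. If equality holds, all three layers are partitions, and the equations of any two layers have the same sum. In either case the rank is less than $|V|$, so there is a solution $z\ne0$.

Give each variable in the support of $z$ the sign of $z_v$. Each clause meeting the support then contains both values. The other clauses form a proper subformula on the remaining variables, and it is nae-satisfiable by minimality. So $F$ is nae-satisfiable, a contradiction.
\end{proof}

\subsection{Instances with four partitions and large girth are nae-satisfiable}\label{sub:large}

We now show that Theorem~\ref{thm:main} does not extend to all girths. The underlying algorithm is the unit clause heuristic, known from random formulas~\cite{CF,ACIM}: set variables at random, and set a variable at once when a clause forces it. On a formula without cycles it never fails. Local algorithms are commonly transferred from trees to graphs of large girth~\cite{HW}, but a direct transfer leaves a small fraction of clauses violated. To remove these with the local lemma, we show that the value of a variable can be found, with very small error probability, from few of the random choices.

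Let $B$ be the infinite rooted formula in which each variable $v$ has three \emph{child clauses} $\{v,a,b\}$, each with two new variables $a,b$. These are \emph{children} of $v$ and \emph{siblings} of each other. The \emph{branch} at $v$ is the copy of $B$ formed by $v$ and its descendants. Each variable has a random \emph{label} $(U_v,\xi_v)$, where $U_v$ is exponential with mean one, $\xi_v$ is uniform in $\{\pm1\}$, and all these are independent.

A \emph{message} is either \emph{blank} or a pair $(\tau,\sigma)$ of a time and a sign. Given a message for each variable, $v$ receives the following \emph{offers}:
\begin{itemize}
\item its label $(U_v,\xi_v)$;
\item the pair $(\max(\tau_a,\tau_b),-\sigma)$ from each child clause $\{v,a,b\}$ in which $a$ and $b$ have messages $(\tau_a,\sigma)$ and $(\tau_b,\sigma)$ of the same sign.
\end{itemize}
The messages \emph{obey the rule up to time} $t\in[0,\infty]$ if each variable has as its message its earliest offer of time at most $t$, and is blank if there is no such offer.

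A \emph{$t$-solution} is a measurable function $f$ from labelings of $B$ to messages with the following properties, almost surely. Applying $f$ to the branch at each variable gives messages that obey the rule up to time $t$. The function $f$ is invariant under the automorphisms of $B$. Negating all $\xi_v$ negates the sign of a non-blank output and changes nothing else. Finally, the time of a non-blank output is one of the $U_v$. By this last property, ties between offers have probability zero.

Call a function of the labels \emph{tame} if for each $N$ some deterministic adaptive procedure computes it with error probability $e(N)$ by reading at most $N$ labels, where $e(N)=O(N^{-m})$ for every fixed $m$. The procedure must start at the root and may read a label only after that of its parent.

\begin{lem}\label{lem:step}
Let $\varepsilon=10^{-4}$ and $0\le t<\infty$. If there is a tame $t$-solution, then there is a tame $(t+\varepsilon)$-solution.
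\end{lem}

\begin{proof}
The \emph{state} of a variable is the sign of its message under the given solution, or blank. Let $p$ be the probability of a non-blank state, so that each sign has probability $p/2$. A variable $v$ is blank exactly if $U_v>t$ and no two siblings among its children have the same non-blank state. This event has positive probability.

Conditioned on $v$ being blank, its label and the three parts below its child clauses are independent, and $U_v-t$ is exponential with mean one. Given also the states of the children, their branches are independent, each conditioned only on the state of its root. For a fixed sign $s$, the expected number of blank children of a blank variable whose sibling has state $s$ is therefore
\[
\lambda=\frac{3p(1-p)}{1-p^2/2}\le0.88.
\]
The inequality holds because $0.88-3p+2.56p^2$ has negative discriminant. Put $\eta=10^{-3}$.

\medskip
\underline{Step 1: Values that may be taken by time $t+\varepsilon$.}
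A \emph{literal} is a pair $(v,s)$ of a variable and a sign. It is a \emph{seed} if $v$ is blank, $U_v\le t+\varepsilon$ and $\xi_v=s$. For a set $S$ of literals, there is an \emph{$S$-step} from $(v,s)$ to $(b,-s)$ if $v$ and $b$ are blank, $\{v,a,b\}$ is a child clause of $v$, and $(a,-s)\in S$.

Let $D_0$ consist of the literals $(v,s)$ such that $v$ has state $s$. Let $D_{h+1}$ consist of $D_0$ and all literals from which a seed can be reached by zero or more $D_h$-steps. These sets increase with $h$; let $D$ be their union. Membership of $(v,s)$ in any of them depends only on the branch at $v$. From the definitions, for blank $v$,
\begin{equation}\label{eq:D}
\begin{split}
(v,s)\in D\iff{}&(v,s)\text{ is a seed, or}\\
&(a,-s),(b,-s)\in D\text{ for some child clause }\{v,a,b\}.
\end{split}
\end{equation}
For the implication from right to left, note that $a$ or $b$ must be blank because $v$ is.

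We claim that $\Pr((v,s)\in D_h\mid v\text{ blank})\le\eta$ for all $h$. For $h=0$ this probability is zero. Suppose that the claim holds for $h$. Then the expected number of $D_h$-steps from a literal of a blank variable is at most $\lambda+6\eta\le0.9$. Conditioned on a given path consisting of $D_h$-steps, the branch at its end is conditioned only on being blank. So the expected number of paths with $n$ steps is at most $0.9^n$, and each ends in a seed with conditional probability at most $\varepsilon$. Summing over $n$ gives the bound $10\varepsilon=\eta$ for $h+1$.

In the limit, the bounds $\eta$ and $0.9^n$ hold for $D$ as well.

\medskip
\underline{Step 2: Two small sets.}
For blank $v$, let $K(v,s)$ be the set of literals reachable from $(v,s)$ by $D$-steps. Call a child clause $\{v,a,b\}$ \emph{armed} if $(a,s),(b,s)\in D$ for some $s$. Let $R(v)$ be the set of variables reachable from $v$ by repeatedly passing to a blank child in an armed clause. We show that $|K(v,s)|$ and $|R(v)|$ have exponential tails.

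The expected generation sizes of $K(v,s)$ were bounded in Step 1. For $R(v)$, consider a descending path $v=v_0,v_1,\dots,v_n$ of blank variables, and let $a_i$ be the sibling of $v_i$. If the path lies in $R(v)$, then two conditions hold.
\begin{enumerate}[(a)]
\item Each blank $a_i$ has a literal in $D$. This has conditional probability at most $2\eta$.
\item If $a_i$ and $a_{i+1}$ have the same non-blank state $s$, then $(v_i,s)\in D$. By~\eqref{eq:D}, this is caused by the label of $v_i$ or by one of its two child clauses off the path. This has conditional probability at most $\eta$.
\end{enumerate}
Given the states of all $v_i$ and $a_i$, these events are independent. Count the paths satisfying (a) and (b), with weight $1$ if the last sibling is non-blank, and with weight $2$ if it is blank or $n=0$. The one-step extensions of a path of weight $1$ have expected total weight at most $\lambda+\lambda\eta+24\eta\le0.91$. For a path of weight $2$ the bound is $2\lambda+24\eta\le2\cdot0.91$. So generation $n$ of $R(v)$ has expected size at most $2\cdot0.91^n$.

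Define the \emph{type} of a variable $u$ as its state together with the set $\{s\mid(u,s)\in D\}$, and discard types of probability zero. The label of $u$ and the types of its children determine whether $u$ is blank. If it is, they determine its type by~\eqref{eq:D}. Hence $R(v)$ is a Galton--Watson tree with finitely many types. So is $K(v,s)$, if we also record the sign of each literal. Conditioning on the starting type changes the above expectations by at most a constant factor, and (T3) gives the exponential tails.

\medskip
\underline{Step 3: The new solution.}
Non-blank variables keep their messages. For blank $v$, apply the rule up to time $t+\varepsilon$ from the bottom of the finite tree $R(v)$ upwards, ignoring unarmed clauses. Induction on $|R(v)|$ and~\eqref{eq:D} show that a new message $(\tau,s)$ of $v$ has $\tau>t$ and $(v,s)\in D$. So the ignored clauses make no offers, and no new offer precedes an old message. Thus the rule holds up to time $t+\varepsilon$. The other properties of a solution are inherited.

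\medskip
\underline{Step 4: Types are tame.}
An \emph{exploration} starts by inspecting the root, and afterwards inspects only children of inspected blank variables. An inspection reveals the label of a variable and, as needed, its old message or its type. The choice of what to inspect may depend only on the labels and types seen so far. For any property $E$ of branches,
\begin{equation}\label{eq:explore}
\Pr(\text{the branch at one of the first $n$ inspected variables has }E)\le Cn\Pr(E),
\end{equation}
where $1/C$ is the least probability of a type. Indeed, all ancestors of an inspected variable are blank. So the event that $u$ is the $j$th distinct variable inspected is determined by the type of $u$ and the labels outside its branch. Given this information, the branch at $u$ has $E$ with probability at most $C\Pr(E)$. Summing over $u$ and $j$ gives~\eqref{eq:explore}.

Suppose that an exploration makes at most $\sqrt N$ inspections and that what they reveal is tame. We can simulate each inspection by reading at most $\sqrt N$ labels. By~\eqref{eq:explore}, with $E$ the event that a simulated inspection errs, the simulation differs from the exploration with probability $O(N^{-m})$ for every $m$. We will use this twice.

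Let $d_h=\Pr((v,s)\in D\setminus D_h\mid v\text{ blank})$. A literal in $D\setminus D_{h+1}$ is not a seed, so~\eqref{eq:D} supplies two sibling literals in $D$. If one of them lies in $D_h$, then the other lies in $D\setminus D_{h+1}$, and we take the step to it. This descent stays in the finite set $K(v,s)$. It therefore ends at a literal with a child clause whose two relevant literals both lie in $D\setminus D_h$. By the path count of Step 1,
\[
d_{h+1}\le10\cdot3\,d_h^2.
\]
As $d_0\le\eta$, we get $30d_h\le0.03^{2^h}$.

The following exploration decides whether $(v,s)\in D_h$, using only labels and states. If $h=0$ or $v$ is non-blank, the state of $v$ gives the answer. Otherwise search for a seed along $D_{h-1}$-steps from $(v,s)$. To find these steps, run the test for $D_{h-1}$ at the six children of each variable reached. Each search stays inside the set $K$ of its starting literal. If all these sets have size at most $L$, induction on $h$ shows that there are at most $(7L)^h$ inspections.

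Given a large $N$, put $h=\lfloor(\log_2N)^{1/3}\rfloor$ and $L=2^h$. Allow at most $(7L)^h\le\sqrt N$ inspections, and abort if more are needed. By Step 2 and~\eqref{eq:explore}, the probability of aborting is $O(\sqrt N e^{-cL})$ for some constant $c>0$. This bound and $d_h$ are both $O(N^{-m})$ for every $m$, because $L/\log N\to\infty$. States are tame by assumption, so the simulation shows that types are tame.

\medskip
\underline{Step 5: The new solution is tame.}
Inspect the root $v$ and, if it is blank, all children of variables in $R(v)$. This is an exploration, and the labels, old messages and types it reveals determine the new message of $v$. By Step 2, it needs more than $\sqrt N$ inspections with probability $O(e^{-c'\sqrt N})$ for some $c'>0$. The simulation from Step 4 completes the proof.
\end{proof}

\begin{lem}\label{lem:infty}
There is a tame $\infty$-solution.
\end{lem}

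\begin{proof}
The constant blank message is a tame $0$-solution. Finitely many applications of Lemma~\ref{lem:step} give a tame $3$-solution. Under it, a variable is blank with probability $1-p\le e^{-3}$. A blank variable has $6(1-p)/(1-p^2/2)\le12e^{-3}<1$ blank children in expectation. By (T3), the number of variables reachable from it through blank children has an exponential tail. Apply the rule without a time limit from the bottom of this finite tree upwards. As in Steps 3 and 5, now with states in place of types, the result is a tame $\infty$-solution.
\end{proof}

\begin{thm}\label{thm:large}
There is a constant $g_0$ such that every finite formula of girth at least $g_0$ in which each variable appears at most four times is nae-satisfiable.
\end{thm}

\begin{proof}
Apply the operation from the proof of Lemma~\ref{lem:complete} four times, with $U$ the set of variables that appear fewer than four times. We may thus assume that each variable appears exactly four times.

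\medskip
\underline{The infinite tree.} Let $T$ be the connected formula without cycles in which each variable appears exactly four times, and label it at random as above. For a clause $c$ and $v\in c$, deleting $c$ leaves a copy of $B$ rooted at $v$. Let $m(v,c)$ be its message under the solution of Lemma~\ref{lem:infty}; it is not blank. Now let each of the four clauses $c=\{v,a,b\}$ at $v$ make its offer to $v$, if any, according to $m(a,c)$ and $m(b,c)$. Let $\beta(v)$ be the sign of the earliest offer to $v$, including its label. Note that $m(v,c)$ is the earliest offer to $v$ that does not come from $c$.

Almost surely, $\beta$ nae-satisfies $T$. To see this, write a clause as $c=\{u,v,w\}$ so that the times of $m(u,c),m(v,c),m(w,c)$ satisfy $\tau_u<\tau_v<\tau_w$. An offer from $c$ to $u$ or $v$ has time $\tau_w$. Hence $\beta(u)$ and $\beta(v)$ are the signs of $m(u,c)$ and $m(v,c)$. If these are equal, then $c$ offers the opposite sign to $w$ at time $\tau_v<\tau_w$, and this is the earliest offer to $w$.

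Add to each label an independent uniformly random order of the eight neighbors of the variable. These orders identify each branch with $B$, step by step as it is read. Let $\beta_N(v)\in\{\pm1\}$ be obtained like $\beta(v)$, but computing each of the eight messages by its procedure with at most $N$ labels. Break any ties by the order at $v$, preferring the label of $v$. This definition commutes with the automorphisms of $T$.

Call $v$ \emph{bad} if $\beta_N$ is constant on a clause containing $v$. Let $Q_v$ be the set of variables whose labels are read in computing $\beta_N$ at $v$ and its neighbors. It is connected, contains $v$, and has at most $n=81N$ elements. The probability $\delta$ that $v$ is bad is at most $72e(N)$. By tameness, we can fix $N$ so that $n^2\delta\le1/4$.

Any two variables of $T$ are exchanged by an automorphism. So for each $u$ we have the mass transport identity
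\begin{equation}\label{eq:transport}
\sum_v\Pr(v\text{ is bad},\ u\in Q_v)=\sum_v\Pr(u\text{ is bad},\ v\in Q_u)\le n\delta.
\end{equation}

\underline{Finite formulas.} Put $g_0=10n$. In our finite formula, the part within distance $2n$ of any variable looks like the corresponding part of $T$. So we can define $\beta_N$ by the same procedures, and the left side of~\eqref{eq:transport} is still at most $n\delta$.

For a variable $v$ and a set $Q\ni v$ of at most $n$ variables, consider the event that $v$ is bad and $Q_v=Q$. It is determined by the labels on $Q$. By~\eqref{eq:transport}, the events involving a given label have total probability at most $n\delta$. So the events sharing a label with a given event have total probability at most $n^2\delta\le1/4$. By (T2), for some labeling no variable is bad. For this labeling, $\beta_N$ nae-satisfies the formula.
\end{proof}

\subsection{Summary: A dichotomy for every girth}\label{sub:summary}

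\begin{thm}\label{thm:summary}
For each $g\ge2$ there is an integer $\kappa(g)\in\{4,5,6,7\}$ such that $\NAE(k,g)$
\begin{itemize}
\item is \npc\ for each fixed $k\ge\kappa(g)$,
\item has only yes-instances for $k<\kappa(g)$.
\end{itemize}
Moreover, $\kappa(2)=\kappa(3)=\kappa(4)=4$, and $\kappa(g)\ge5$ for all sufficiently large $g$.
\end{thm}

\begin{proof}
Let $\kappa(g)$ be the least $k$ for which $\NAE(k,g)$ has a no-instance. Theorem~\ref{thm:three} and Lemma~\ref{lem:random} give $4\le\kappa(g)\le7$. Such a no-instance is $k$-disjoint for each $k\ge\kappa(g)$, so Theorem~\ref{thm:jump} gives the hardness. The last sentence follows from Proposition~\ref{propo:example} and Theorem~\ref{thm:large}.
\end{proof}

The main theorem of~\cite{DDD} is the case $g=3$. For hypergraphs, our theorem reads as follows.

\begin{cor}
Fix $k\ge1$ and $g\ge2$, and consider 3-uniform $k$-regular hypergraphs of girth at least $g$, given with a decomposition into $k$ perfect matchings. If $k<\kappa(g)$, all of them are bicolorable. Otherwise \textsc{Bicolorability} is \npc\ on this class.
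\end{cor}

\section{Additional results: Negations and graphs}\label{sec:add}

\subsection{Prescribed numbers of unnegated and negated appearances}\label{sub:neg}

The girth of a formula with negations is that of the formula obtained by dropping them. The argument of~\cite[Theorem 4.1]{DDD} now gives a stronger conclusion.

\begin{cor}
Fix integers $g\ge2$ and $p,q\ge0$ with $p+q\ge\kappa(g)$. Then \textsc{Not-All-Equal $3$-Sat} is \npc\ on formulas of girth at least $g$ in which each variable has exactly $p$ unnegated and $q$ negated appearances. In particular, this holds for $g=4$ and $p+q\ge4$.
\end{cor}

\begin{proof}
In an instance of $\NAE(p+q,g)$, negate all literals in $q$ of the layers. This changes neither the girth nor the nae-satisfying assignments.
\end{proof}

\subsection{Splitting a graph into two triangle-free parts}

Excluding triangles allows us to state the problem in terms of ordinary graphs.

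\begin{cor}
Fix $k\ge4$. It is \npc\ to decide whether the vertices of a graph can be split into two sets that induce no triangle, even for $2k$-regular graphs in which each edge lies in exactly one triangle and whose edges are given as a disjoint union of $k$ triangle factors.
\end{cor}

\begin{proof}
Given an instance of $\NAE(k,4)$, join two variables if they share a clause. As the girth is at least four, the triangles of this graph are exactly the clauses, and they are edge-disjoint. Each layer is a triangle factor. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The threshold of four partitions found in~\cite{DDD} holds for unrestricted, for linear, and for linear triangle-free instances alike. A threshold exists at every girth and never exceeds seven, but it is larger than four once the girth is large enough.

Two questions remain. The first is the largest $g$ with $\kappa(g)=4$. We have not estimated $g_0$, and we do not know whether $\kappa(5)=4$. The second is the eventual value of the nondecreasing function $\kappa$, which is $5$, $6$ or $7$. The proof of Theorem~\ref{thm:large} does not extend to five partitions, since the quantity $\lambda$ can then exceed one. By Theorem~\ref{thm:jump}, a single no-instance would prove hardness in any of the open cases.

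\end{document}
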